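# How Little Regularization Do Localized SVMs Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known learning rates for localized support vector machines with Gaussian kernels and hinge loss allow the regularization parameter $\lambda$ to decay like an arbitrary power of the sample size $n$. We determine how far this freedom extends. For cells of radius $r$ in $\mathbb R^d$ and kernel widths $n^{-1/d}\log^2n\le\gamma\le r$, the critical size of $\log(1/\lambda)$ is
$$\Lambda_n=r\,n^{1/d}\log\bigl(1+\gamma^2n^{1/d}/r\bigr).$$
If $\lambda\gamma^{-d}\to0$ and $\log(1/\lambda)=o(\Lambda_n)$, the classifier is universally consistent. If the second condition fails, it is inconsistent for *every* distribution with a regular marginal and noisy labels. Global SVMs are a special case: for a fixed width, a null sequence $(\lambda_n)$ yields universal consistency if and only if $\log(1/\lambda_n)=o(n^{1/d}\log n)$. The negative result holds for the classification risk and includes $\lambda=0$, so hard margin Gaussian SVMs do not overfit benignly in fixed dimension. We also give finite sample upper and lower bounds on the cost of a small $\lambda$ that match up to a logarithm.

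## 1. Introduction

Localized support vector machines (SVMs) make kernel methods feasible on large datasets by training one SVM on each cell of a spatial partition. Learning rates were obtained by Meister and Steinwart (2016) for regression, and by Thomann et al. (2017) and Blaschzyk and Steinwart (2019) for classification. In the last of these papers the regularization parameter plays almost no role. Every choice $\lambda=n^{-\sigma}$ with $\sigma\ge1$ gives the same rate, and the norm term in the approximation error is removed simply by making $\lambda$ small. It is then natural to ask whether the partition and the kernel width already regularize enough and, if not, how small $\lambda$ may be.

Consistency was established by Steinwart (2002, 2005) for global SVMs, and by Dumpert and Christmann (2018) and Köhler (2024) for localized SVMs, under conditions that make $\lambda$ decay slowly. Clipping permits any polynomial decay for Gaussian kernels (Steinwart and Christmann, 2008, Chap. 7 and 8). The capacity bounds of Belkin (2018) and Hamm and Steinwart (2021) permit even faster decay. All of these conditions are only sufficient. At the other extreme, $\lambda=0$, inconsistency is known for least squares interpolation with kernels of finite smoothness (Rakhlin and Zhai, 2019; Buchholz, 2022). Such results do not transfer to classification, since a function can be far from the regression function and still have the right sign.

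In this paper we close the gap with a necessary and sufficient condition. Sufficiency follows from a finite dimensional approximation of the Gaussian RKHS, and necessity is the main contribution. It is not hard to see that the SVM fits some wrong labels once $\log(1/\lambda)$ reaches the order $\Lambda_n$. It could, however, do so with very narrow dips that leave the risk unaffected. We exclude this by showing that a fixed fraction of the *correctly* labelled samples must be support vectors. We then combine a leave-one-out argument with a growth estimate for polynomials from the theory of nodal sets.

Section 2 fixes notation and assumptions. Section 3.1 states the results, and Section 3.2 compares them with earlier work. The proofs are in Section 4, apart from two lemmas on polynomials that are proved in the Appendix.

## 2. Preliminaries

Let $X$ be the closed unit ball of $\mathbb R^d$, where $d\ge1$, and let $Y:=\{-1,1\}$. The dataset $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d. from a distribution $P$ on $X\times Y$. We write $\eta(x):=P(y=1|x)$ and $f^*:=\operatorname{sign}(2\eta-1)$, where $\operatorname{sign}0:=1$. The excess classification risk is
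$$\mathcal E(f):=\int_{\{\operatorname{sign}f\ne f^*\}}|2\eta-1|\,dP_X .$$
The excess risk for the hinge loss $(1-yt)_+$ is denoted by $\mathcal E_h$. Recall that $\mathcal E\le\mathcal E_h$, and that $\mathcal E_h(f)=\int|f-f^*||2\eta-1|\,dP_X$ if $|f|\le1$ (Steinwart and Christmann, 2008, Theorem 2.31). We write $B(z,t)$ for a closed ball and $\|p\|_B:=\sup_B|p|$.

We fix $c_0\in(0,1]$ and make the following assumptions on the method.

**(A)** $(A_j)_{j\le m}$ is a partition of $X$ into convex Borel sets, each of which has diameter at most $2r$ and contains a ball of radius $c_0r$.

**(H)** All cells use the Gaussian kernel $G_z(x):=\exp(-|x-z|^2/\gamma^2)$ of width $\gamma\le r$. Its RKHS over $\mathbb R^d$ is denoted by $(H,\|\cdot\|)$.

Under (A) we have $r\le1/c_0$ and $m\le(c_0r)^{-d}$. For $r\le1$, the Voronoi partition of an $r$-net with $r/2$-separated centers satisfies (A). The trivial partition $m=1$, which gives the global SVM, does so too.

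For $\lambda>0$ the localized SVM is $f_D:=\sum_j\mathbf 1_{A_j}f_j$, where
$$f_j:=\arg\min_{f\in H}\ \lambda\|f\|^2+\frac1n\sum_{x_i\in A_j}(1-y_if(x_i))_+ .\tag{1}$$
For $\lambda=0$ and distinct $x_i$, we let $f_j$ be the hard margin solution, which minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $x_i\in A_j$. In both cases $f_j=\sum_{x_i\in A_j}\alpha_iy_iG_{x_i}$ with
$$0\le\alpha_i\le\tfrac1{2\lambda n},\qquad y_if_j(x_i)<1\Rightarrow\alpha_i=\tfrac1{2\lambda n},\qquad y_if_j(x_i)>1\Rightarrow\alpha_i=0.\tag{2}$$
Samples with $\alpha_i>0$ are called support vectors. We call the SVM consistent for $P$ if $\mathbb E\,\mathcal E(f_D)\to0$.

Our negative result holds under the following assumption.

**(N)** There is a $b>2$ such that $P_X$ has a Lebesgue density on $X$ with values in $[1/b,b]$, and such that $1/b\le\eta\le1-1/b$ and $\eta\ne1/2$ almost everywhere.

For the finite sample bounds we use two margin conditions. $P$ has noise exponent (NE) $q\in[0,\infty)$ if $P_X(|2\eta-1|<t)\le(c_{\rm NE}t)^q$ for all $t>0$. Every $P$ has NE $0$. Next, let $X_{\pm1}:=\{\pm(2\eta-1)>0\}$, and let $\Delta(x)$ be the distance from $x\in X_{\pm1}$ to $X_{\mp1}$. $P$ has margin-noise exponent (MNE) $\beta\in(0,\infty)$ if $\int_{\{\Delta<t\}}|2\eta-1|\,dP_X\le(c_{\rm MNE}t)^\beta$ for all $t>0$.

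## 3. The Critical Regularization

### 3.1 Consistency and Rates for Localized SVMs

We define the increasing function
$$\Lambda(N):=rN^{1/d}\log\bigl(1+\gamma^2N^{1/d}/r\bigr),\qquad N>0,$$
and write $\Lambda_n$ for $\Lambda(n)$ computed with $r=r_n$ and $\gamma=\gamma_n$.

**Theorem 1.** *Let (A) and (H) hold for sequences $(r_n)$ and $(\gamma_n)$ with $\gamma_n\ge n^{-1/d}\log^2n$ for large $n$. Let $\lambda_n\ge0$ satisfy $\lambda_n\gamma_n^{-d}\to0$.*

*i) If $\log(1/\lambda_n)/\Lambda_n\to0$, then the localized SVM is consistent for every $P$.*

*ii) Otherwise it is inconsistent for every $P$ satisfying (N). More precisely, $\liminf\mathbb E\,\mathcal E(f_D)>0$ along every subsequence on which $\log(1/\lambda_n)/\Lambda_n$ is bounded away from zero.*

*iii) There is a $C^*=C^*(b,c_0,d)$ such that, under (N) and for $\log(1/\lambda_n)\ge C^*\Lambda_n$, the SVM equals the hard margin SVM with probability tending to one.*

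The whole transition from consistency to perfect fitting thus takes place in the window $\log(1/\lambda_n)\asymp\Lambda_n$. We do not determine the limiting risk inside this window, and we make no claim for widths below $n^{-1/d}\log^2n$.

**Remark 2.** The main special cases are as follows.

| Method | Order of $\Lambda_n$ |
|---|---|
| global, fixed width | $n^{1/d}\log n$ |
| global, $\gamma_n\le n^{-1/(2d)}$ | $\gamma_n^2\,n^{2/d}$ |
| localized, $\gamma_n\asymp r_n=n^{-\nu}$ with $0<\nu<1/d$ | $n^{1/d-\nu}\log n$ |

In the last row, the global SVM of the same width has a polynomially larger $\Lambda_n$. Hence there are parameters $(\gamma_n,\lambda_n)$ for which the global SVM is universally consistent while its localization is inconsistent for all $P$ satisfying (N). In this sense localization increases the need for regularization.

Blaschzyk and Steinwart (2019) use the widths of the last row on all cells except those that meet both classes. Under (N) and their rectifiability assumption, the exceptional cells have vanishing mass. Since cells are trained independently, the last row also gives the threshold for their classifier on such distributions.

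Below the threshold, the cost of a small $\lambda\in(0,1/e]$ is governed by the sample size at which this $\lambda$ would be critical. We denote it by $N_\lambda$, so that $\Lambda(N_\lambda)=\log(1/\lambda)$. We also need the approximation error
$$A(\lambda):=\inf_{g_1,\dots,g_m\in H}\ \lambda\sum_j\|g_j\|^2+\mathcal E_h\Bigl(\sum_j\mathbf 1_{A_j}g_j\Bigr).$$

**Theorem 3.** *Let (A) and (H) hold and let $0<\lambda\le1/e$. The constants $c,C,n_0$ below depend only on $d$, $c_0$, and the exponents and constants of the margin conditions.*

*i) If $P$ has NE $q$, then*
$$\mathbb E\,\mathcal E(f_D)\le2A(\lambda)+C\lambda+C\Bigl(\frac{N_\lambda}n\log\bigl(e+\tfrac n{N_\lambda}\bigr)\Bigr)^{\frac{q+1}{q+2}}.$$
*If $P$ also has MNE $\beta$ and $\lambda\le1/n$, the first two terms can be replaced by $C\gamma^\beta$.*

*ii) If $n\ge n_0$ and $\lambda\le n^{-3}$, there is a $P$ with NE $q$, $c_{\rm NE}=1$ and $\eta>1/2$ everywhere such that*
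$$\mathbb E\,\mathcal E(f_D)\ge c\min\{1,N_\lambda/n\}^{\frac{q+1}{q+2}}.$$

**Remark 4.** We have $\gamma^{-d}\log^{d/2}(1/\lambda)\le N_\lambda\le2^d\gamma^{-d}\log^d(1/\lambda)$, and the distribution in ii) has every MNE. Consider the usual width $\gamma_n=n^{-\kappa}$ with $\kappa=\frac{q+1}{\beta(q+2)+d(q+1)}$, and let $0<\lambda_n\le1/n$. Then the rate $n^{-\beta\kappa+o(1)}$ of Thomann et al. (2017) holds uniformly under NE and MNE, with fixed constants $c_{\rm NE}\ge1$ and $c_{\rm MNE}$, if and only if $\log(1/\lambda_n)=n^{o(1)}$.

The form of $\Lambda_n$ can be understood as follows. To fit noise on a ball of radius $s$, a polynomial needs a degree of order $M=sn^{1/d}$. Multiplied by a Gaussian, such a polynomial has an RKHS norm whose logarithm is of order $M\log(e+\gamma^2M/s^2)$. The relevant radius is the cell radius $r$, unless the Gaussian suppresses the polynomial earlier, which happens at radius $\gamma^2n^{1/d}$. Taking the smaller of the two gives $\Lambda_n$.

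### 3.2 Comparison with Known Results

**Entropy bounds.** The oracle inequality of Hamm and Steinwart (2021) for global SVMs contains, for full-dimensional data, the capacity term $p^{-(d+1)}\lambda^{-p}\gamma^{-d}/n$ with a free parameter $p$. Optimizing over $p$ leads to the condition $\log(1/\lambda)=o((n\gamma^d)^{1/(d+1)})$. For $\gamma\le n^{-1/(2d)}$, Theorem 1 replaces the exponent $1/(d+1)$ by $2/d$ and shows that this is optimal. For a fixed width, supremum norm entropy cannot give a larger exponent than $1/(d+1)$, by the sharp bounds of Kühn (2011). ◀

**Fitting capacity.** For a fixed width, Belkin (2018) bounds the fat shattering dimension of the RKHS ball of radius $R$ by $O(\log^dR)$, which corresponds to the condition $\log(1/\lambda)=o(n^{1/d})$. Belkin et al. (2018) deduce that fitting noisy labels requires a norm of at least $\exp(cn^{1/d})$. This is the closest earlier work, and Theorem 3 i) uses its idea of combining low rank approximation with a combinatorial dimension. It gives no lower bound on the risk, and the true threshold is larger by a factor $\log n$. ◀

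**Interpolating kernel methods.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) prove inconsistency in fixed dimension for the squared loss and kernels of Sobolev type. Gaussian kernels are covered by Beaglehole et al. (2023) for periodic grid designs, and by Medvedev et al. (2024) under a Gaussian universality ansatz, again for the squared loss. We know of no earlier inconsistency result for the classification risk of hard margin Gaussian SVMs that covers random designs in arbitrary fixed dimension. ◀

**Support vectors.** Steinwart (2003) bounds the number of support vectors from below in the consistent regime. Proposition 9 below concerns the opposite regime and counts only correctly labelled samples. ◀

## 4. Proofs

For a given $N>0$ we use the scales
$$\delta:=N^{-1/d},\qquad s:=\min\{r,\gamma^2/\delta\},\qquad M:=\frac s\delta,\qquad\omega:=\frac{\gamma^2}{s\delta},\qquad\ell:=M\log(e\omega).$$
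Distinguishing the cases $s=r$ and $s<r$, we find
$$\frac{s^2}{\gamma^2}=\frac M\omega,\qquad1\le\omega\le\max\{1,M\},\qquad\frac\ell2\le\Lambda(N)\le\ell .\tag{3}$$
If $s<r$, then $\omega=1$ and $\ell=M$. Only in this case can two points of a cell be more than $2s$ apart. By (3), $\Lambda(N)\ge1$ implies $M\ge1$ and $s\ge\gamma$, and $\Lambda(N)\to\infty$ implies $M\to\infty$. The bounds in Remark 4 now follow from $N=(M/s)^d$ and $\Lambda(N)\le\gamma^2N^{2/d}$.

A *patch* is a nonempty intersection of a cell with a cube from a fixed grid of side length $s$. There are at most $Cs^{-d}$ patches. We denote by $\mathcal P_k$ the real polynomials of degree at most $k$, and by $d_k:=\binom{k+d}d$ the dimension of this space. The orthogonal projection of $H$ onto $\{pG_z:p\in\mathcal P_k\}$ is denoted by $\Pi_{z,k}$.

For Theorem 1 ii) we work in the following setting.

**(S)** Assumption (N) holds, $N=n$, $\gamma\ge\delta\log^2n$, and $0\le\lambda\le e^{-a\ell}$ for a fixed $a>0$. The sample has $n$ or $n+1$ points, and the factor $1/n$ in (1) is kept in both cases.

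Under (S) we have $M\ge\log^2n$, so that $n^{O(\log M)}=e^{o(M)}$. Statements under (S) are meant for large $n$, and "w.h.p." means with probability tending to one. Unnumbered constants may change from line to line. Under (S) they depend only on $a,b,c_0,d$ unless we indicate otherwise.

### 4.1 Proof of Main Results

**Proof of Theorem 3.** Let $N:=N_\lambda$, and note that $N\ge s^{-d}\ge c_0^d$.

i) Comparing with $f=0$ in (1) gives $\|f_j\|\le\lambda^{-1/2}$. We apply Lemma 5 iii) with $T=2$ on every patch. This shows that $f_D$ is uniformly within $\lambda$ of an element of a fixed linear space $V$, where $\dim V\le Cs^{-d}M^d=CN$.

The classifiers $h=\operatorname{sign}(v-u)$ with $v\in V$ and $u\in\mathbb R$ form a class of VC dimension at most $CN$. Put $\epsilon:=(N\log(e+n/N)+\tau)/n$. For a class of sets $W$ of this VC dimension, the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) give
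$$|P(W)-P_n(W)|\le C\bigl(\sqrt{P(W)\epsilon}+\epsilon\bigr)$$
uniformly in $W$, with probability at least $1-Ce^{-\tau}$. Here $P_n$ is the empirical measure. We apply this to the sets $\{h\ne y=f^*\}$ and $\{h=y\ne f^*\}$. By NE, their probabilities are at most $P_X(h\ne f^*)\le C\mathcal E(h)^{q/(q+1)}$. Young's inequality yields
$$\mathcal E(h)\le2\bigl(P_n(h\ne y)-P_n(f^*\ne y)\bigr)+C\epsilon^{\frac{q+1}{q+2}},\tag{4}$$
which also holds trivially if $\epsilon>1$.

Let $\bar v$ denote $v$ clipped to $[-1,1]$. Then $1-y\bar v=\int_{-1}^1\mathbf 1\{\operatorname{sign}(v-u)\ne y\}\,du$. Integrating (4) over $u$ therefore gives the same inequality for the true and empirical excess hinge risks of $\bar v$. Up to an additional term $C\lambda$, it then holds for $\bar f_D$.

Clipping does not increase the hinge loss. By (1), the empirical hinge risk of $\bar f_D$ is thus at most $\lambda\sum_j\|g_j\|^2$ plus the empirical hinge risk of $\sum_j\mathbf 1_{A_j}g_j$, for any fixed $g_j\in H$. Integrating the tail bound in $\tau$ and taking expectations proves the first claim.

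Next let $\Phi(x):=(2/(\pi\gamma^2))^{d/2}e^{-2|x|^2/\gamma^2}$, let $\varphi:\mathbb R^d\to[-1,1]$ be measurable, and let $T\ge1$. We pick $z_j\in A_j$ and put $g_j:=\Phi*(\varphi\mathbf 1_{B(z_j,2r+T\gamma)})$. Then $|g_j|\le1$ and $\|g_j\|^2\le C(Tr/\gamma)^d$ by Blaschzyk and Steinwart (2019, Lemma 10). Moreover, $|g_j-\Phi*\varphi|\le Ce^{-T^2}$ on $A_j$. Hence
$$A(\lambda)\le C\lambda(T/\gamma)^d+Ce^{-T^2}+\int|\Phi*\varphi-f^*|\,|2\eta-1|\,dP_X .\tag{5}$$

Now let $\varphi:=1$ where $d(\cdot,X_1)\le d(\cdot,X_{-1})$, and $\varphi:=-1$ elsewhere. For $x\in X_{\pm1}$ we have $\varphi=f^*(x)$ on the open ball of radius $\Delta(x)/2$ around $x$. Under MNE, the integral in (5) is therefore at most
$$C\int e^{-\Delta^2/(4\gamma^2)}|2\eta-1|\,dP_X\le C\gamma^\beta.$$
For $T^2:=\log(1/\lambda)\le\gamma^2N^{2/d}$, the other two terms in (5) are at most $C\lambda N\le CN/n$. This proves the second claim.

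ii) We use Lemma 6 with $a'=1/16$. By (3), its functions $g_z$ have norm at most $\lambda^{-1/8}$. Fix $K$ so large that the values of $\psi$ on $K\delta\mathbb Z^d\setminus\{0\}$ sum to at most $1/2$.

Suppose that all samples lie on this lattice, and write $f_j=\sum_z\beta_zG_z$, summing over distinct sites. At a site $z$ with maximal $|\beta_z|$ we have $|\beta_z|/2\le|\langle f_j,g_z\rangle|\le\lambda^{-5/8}$. Since $\lambda\le n^{-3}$, it follows that all $|\beta_z|<1/(2\lambda n)$ for large $n$. If a site $z$ had a strict majority of negative labels and $f_j(z)\ge0$, then (2) would give $\beta_z\le-1/(2\lambda n)$. Hence $f_D<0$ at every such site.

Let $J:=\lfloor c\min\{N,n\}\rfloor$ and $h:=(J/n)^{1/(q+2)}$. Here $c$ is so small that $h\le1/2$ and that $X$ contains $J+1$ lattice points. We give each of $J$ sites the mass $1/(nh^2)$ and $\eta=(1+h)/2$. Their total mass is $h^q$. We put the remaining mass on one further site, and set $\eta=1$ off the $J$ sites. This $P$ has NE $q$ with constant $1$.

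If the labels at one of the $J$ sites were fair coin flips, a strict negative majority would occur there with probability at least $(1-e^{-4})/4$. The likelihood ratio of that sample distribution with respect to $P^n$ has second moment $(1+\frac1{n(1-h^2)})^n\le e^{4/3}$. By the Cauchy–Schwarz inequality, the event also has probability at least $c$ under $P^n$. Thus $\mathbb E\,\mathcal E(f_D)\ge ch^{q+1}$. ∎

**Proof of Theorem 1.** i) By concavity of the logarithm, $\Lambda(N)/\Lambda(n)\ge(N/n)^{2/d}$ for $N\le n$. Hence $N_{\lambda_n}/n\to0$. By Theorem 3 with $q=0$, it remains to show $A(\lambda_n)\to0$, and we may do so along subsequences.

If $\gamma_n\to0$, we use (5) with a large fixed $T$ and a continuous $\varphi$ that is close to $f^*$ in $L_1(P_X)$. If $\gamma_n$ is bounded away from zero, then $m$ is bounded. The Gaussian RKHS of width $1/c_0\ge\gamma_n$ is dense in $C(X)$ and embeds into $H$ with uniformly bounded norm (Steinwart and Christmann, 2008, Corollary 4.58 and Proposition 4.46). Again $A(\lambda_n)\to0$.

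iii) For $C^*$ large, Lemma 7 gives $\alpha_i<1/(2\lambda n)$ for all $i$ w.h.p. By (2), $f_j$ then satisfies the hard margin constraints. By (1), it has minimal norm among the functions that do.

ii) By (3), setting (S) holds along the subsequence. We start with a leave-one-out argument (cf. Vapnik, 1998). Let $(x,y)\sim P$ be independent of $D$. If $yf_D(x)>1$, then adding $(x,y)$ to $D$ does not change the solution, so $(x,y)$ is not a support vector of the enlarged sample. Proposition 9 for $n+1$ points and exchangeability give
$$\Pr\bigl(f^*(x)f_D(x)\le1\bigr)\ge c_5 .$$

We claim that $\Pr(f^*(x)f_D(x)<0)\ge c_6$ for some $c_6>0$. To prove this we may assume that $\Pr(|f_D(x)|\le1)\ge c_5/2$, since otherwise $c_6=c_5/2$ works.

Let $A_j$ be the cell of $x$, let $z$ be the center of the grid cube of $x$, and let $pG_z:=\Pi_{z,k}f_j$. Here $k$ is the degree from Lemma 5 iii) for $T=C_0+1$. For a large constant $K$, and then a large constant $C$, the following three statements hold simultaneously with probability at least $1-c_5/4$.

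(a) $B(x,2K\delta)\subset A_j$, and $B(x,K\delta)$ contains an isolated sample $x_i$, in the sense of Section 4.2.2, with label $y_i=-f^*(x)$.

(b) $|f_j-pG_z|\le1/4$ on $B(x,2K\delta)$.

(c) $|p(x')|+\delta|\nabla p(x')|\le C|p(x)|$ for all $x'\in B(x,2K\delta)$.

For (a), shrink each cell by the factor $1-2K\delta/(c_0r)$ towards the center of its inner ball. By convexity, the inclusion holds on the shrunken cells, and the factor tends to one. The existence of $x_i$ follows from Lemma 8 ii). Statement (b) follows from Lemmas 5 iii) and 7. Statement (c) is Lemma 11, rescaled to the cube of each of the at most $Cs^{-d}$ patches, since $s/k\asymp\delta$.

Assume (a)–(c) and $|f_D(x)|\le1$. Then $|pG_z|(x)\le5/4$. On $B(x,2K\delta)$ we have $|\nabla\log G_z|\le Cs/\gamma^2\le C/\delta$, so (c) gives $|\nabla(pG_z)|\le C/\delta$ there. Lemma 8 i) and (b) show that $y_i(pG_z)(x_i)\ge3/4$. Using (b) once more, we obtain $f^*(x)f_D<0$ on a ball $B(x_i,c\delta)\subset B(x,2K\delta)$.

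Now draw $x'$ uniformly from $B(x,2K\delta)$. We have shown that, with probability at least $c$, both $x'\in X$ and $f^*(x)f_D(x')<0$ hold. Since translations are continuous in $L_1$, we have $f^*(x')=f^*(x)$ w.h.p. The density of $x'$ is at most $b$, while that of $P_X$ is at least $1/b$ on $X$. This proves the claim.

Finally, choose $t>0$ with $P_X(|2\eta-1|<t)\le c_6/2$. Then $\mathbb E\,\mathcal E(f_D)\ge tc_6/2$. ∎

### 4.2 Results on Individual Cells

#### 4.2.1 Polynomials in the Gaussian RKHS

**Lemma 5.** *Let $f\in H$, $t>0$ and $1\le k'\le k$.*

*i) On $B(z,t)$ we have $|f-\Pi_{z,k}f|\le\|f\|\,\bigl(2et^2/(\gamma^2k)\bigr)^{k/2}$.*

*ii) For $p\in\mathcal P_k$ we have $\|\Pi_{z,k'}(pG_z)\|\le C^k(1+\gamma^2k'/t^2)^{k'/2}\|p\|_{B(z,t)}$, where $C=C(d)$.*

*iii) If $T\ge1$ and $k=\lceil2(e^2d+T)M\rceil$, then $|f-\Pi_{z,k}f|\le e^{-T\ell}\|f\|$ on $B(z,\sqrt d\,s)$.*

**Proof.** The functions $e_\nu:=\bigl(2^{|\nu|}/(\gamma^{2|\nu|}\nu!)\bigr)^{1/2}(x-z)^\nu G_z$ with $\nu\in\mathbb N_0^d$ form an orthonormal basis of $H$ (Steinwart and Christmann, 2008, Theorem 4.42). The sum $\sum_{|\nu|>k}e_\nu(x)^2$ is the probability that a Poisson variable with mean $\mu=2|x-z|^2/\gamma^2$ exceeds $k$. This probability is at most $\mu^k/k!\le(e\mu/k)^k$, which gives i).

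For ii), write $p=\sum_\nu p_\nu(x-z)^\nu$. Expanding $p$ in tensor Chebyshev polynomials on the cube inscribed in $B(z,t)$ shows that $\sum_\nu|p_\nu|t^{|\nu|}\le C^k\|p\|_{B(z,t)}$. It remains to use $\|(x-z)^\nu G_z\|\le(\gamma^2k')^{|\nu|/2}$ for $|\nu|\le k'$.

For iii), the bound in i) is at most $\|f\|(e\omega)^{-k/2}$ by (3). ∎

**Lemma 6.** *For every $a'>0$ there is a $K_0=K_0(a',d)$ such that the following holds for large $M$, with $\psi(x):=\min\{1,(K_0\delta/|x|)^{d+1}\}$. For every point $z$ of a cell $A$ there is a $g_z\in H$ with*
$$g_z(z)=1,\qquad|g_z|\le\psi(\cdot-z)\ \text{ on }A,\qquad\|g_z\|\le e^{a'\ell}.$$

**Proof.** Let $\varepsilon\le1/(d+1)$, let $k\in[\varepsilon M/2,\varepsilon M]$ be odd, and let $T_k$ be the Chebyshev polynomial of degree $k$. With $u:=|x-z|/(2s)$, put
$$p(x):=\Bigl(\frac{T_k(u)}{T_k'(0)\,u}\Bigr)^{d+1},\qquad g_z:=pG_z.$$
Since $T_k$ is odd, $p$ is a polynomial in $x$ of degree at most $(d+1)k\le M$.

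For $u\le1$ we have $|p|\le\min\{1,(ku)^{-d-1}\}$. If $u>1$ for some $x\in A$, then $\omega=1$ and $G_z(x)=e^{-4Mu^2}$. Since $T_k(u)\le(2u)^k\le e^{ku^2}$, the same bound then holds for $|g_z(x)|$. This gives the envelope $\psi$ with $K_0=4/\varepsilon$. Lemma 5 ii) with $t=s$ gives $\|g_z\|\le e^{C\varepsilon\ell}$, and we choose $\varepsilon\le a'/C$. ∎

#### 4.2.2 Norms and Fitted Labels

**Lemma 7.** *Under (S) there is a $C_0=C_0(b,c_0,d)$ such that, w.h.p., $\|f_j\|\le e^{C_0\ell}$ and $\alpha_i\le e^{C_0\ell}$ for all $i$ and $j$.*

**Proof.** Let $R\ge2$. By Chernoff's bound, w.h.p. every ball $B(x_i,Rs)$ contains at most $(CRM)^d$ samples. Lemma 10 ii) then yields polynomials $p_i$ with $p_i(x_i)=1$ that vanish at the other samples in this ball. They have degree at most $C'RM$ and are bounded on the ball by $e^{C'RM}$, where $C'$ does not depend on $R$.

Put $g_i:=p_iG_{x_i}$. Suppose that $x$ lies in the cell of $x_i$ and that $u:=|x-x_i|/(Rs)>1$. Then $\omega=1$, and Chebyshev's growth inequality on the line through $x_i$ and $x$ gives
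$$|g_i(x)|\le e^{C'RM}(2u)^{C'RM}e^{-R^2u^2M}\le e^{-M}$$
once $R$ is fixed large enough. Lemma 5 ii) gives $\|g_i\|\le e^{C\ell}$.

On each cell, the matrix $\Gamma:=(g_i(x_l))_{i,l}$ thus differs from the identity by at most $e^{-M}=o(1/n)$ in each entry. Hence $\Gamma^{-1}$ and its transpose have norm at most $2$ with respect to the maximum norm. Some combination $g$ of the $g_i$ with coefficients in $[-2,2]$ therefore interpolates the labels. As $g$ has no empirical loss, $\|f_j\|\le\|g\|\le4ne^{C\ell}$. The bound on the coefficients follows from $(\langle f_j,g_i\rangle)_i=\Gamma(\alpha_ly_l)_l$. ∎

From now on, $\psi$ is the envelope of Lemma 6 for $a'=a/4$. We call a sample $x_i$ *isolated* if
$$S_i:=\sum_{l\ne i}\psi(x_l-x_i)\le1/2 .$$
This property does not depend on the labels.

**Lemma 8.** *Under (S) there are $c_1,c_2\in(0,1)$ with the following properties.*

*i) Every isolated sample satisfies $y_if_D(x_i)\ge1$.*

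*ii) A fixed set $U\subset X\times Y$ contains at least $c_1nP(U)$ isolated samples with probability at least $1-C/(nP(U))$.*

*iii) Let $B\subset X$ be a deterministic ball of radius $t$, where $t/\delta\to\infty$, and let $k:=\lfloor c_2t/\delta\rfloor$. Then w.h.p. every $p\in\mathcal P_k$ satisfies $y_ip(x_i)\le0$ for at least $2d_k$ isolated samples in $B$. The convergence is uniform in the position of $B$.*

**Proof.** i) Only $\lambda>0$ needs an argument. Suppose that $x_i\in A_j$ is isolated and that $y_if_j(x_i)<1$. Then (2) and Lemma 6 give
$$\frac1{4\lambda n}\le y_i\langle f_j,g_{x_i}\rangle\le\sqrt{2/\lambda}\;e^{a\ell/4}.$$
This contradicts $\lambda\le e^{-a\ell}$.

ii) The number in question is at least $Z:=\sum_i\mathbf 1_U(x_i,y_i)(1-2S_i)_+$. Given $(x_i,y_i)$, the ball $B(x_i,K\delta)$ contains no other sample with probability at least $c_K>0$. Conditionally on this event, $\mathbb ES_i\le2bn\int_{|x|>K\delta}\psi\le C/K$. For a large fixed $K$, Markov's inequality yields $\mathbb EZ\ge2c_1nP(U)$.

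Deleting the $l$-th sample changes $Z$ by at most $\mathbf 1_U(x_l,y_l)+2W_l$, where
$$W_l:=\sum_{i\ne l}\mathbf 1_U(x_i,y_i)\psi(x_l-x_i).$$
Given $x_l$, this is a sum of independent variables in $[0,1]$ with total mean at most $bn\int\psi\le C$. Hence $\mathbb EW_l^2\le C\,\mathbb EW_l\le CP(U)$. The Efron–Stein inequality gives $\operatorname{Var}Z\le CnP(U)$, and Chebyshev's inequality finishes the proof.

iii) We condition on the inputs. By ii), w.h.p. $B$ contains $J\ge c(t/\delta)^d$ isolated samples. By (N) and Chernoff's bound, a fixed sign pattern disagrees with fewer than $J/(2b)$ of their labels with probability at most $e^{-J/(8b)}$. By Sauer's lemma, $\mathcal P_k$ produces at most $(eJ/d_k)^{d_k}$ patterns. If $c_2$ is small enough, this number is at most $e^{J/(16b)}$, and moreover $2d_k\le J/(2b)$. ∎

#### 4.2.3 Correctly Labelled Support Vectors

The next result is the key step. Because $f_D$ fits noise, its coefficients almost annihilate all polynomials of low degree. Testing with squares then shows that these coefficients cannot be carried by wrongly labelled samples alone.

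**Proposition 9.** *Under (S) there is a $c_5=c_5(a,b,c_0,d)>0$ such that, for large $n$,*
$$\mathbb E\,\#\{i:\alpha_i>0,\ y_i=f^*(x_i)\}\ge c_5(n+1).$$

**Proof.** We will choose constants $\theta\in(0,1]$ and then $\varepsilon\in(0,1/4]$. Put
$$R:=(C_0+2)/\varepsilon,\qquad c_3:=c_0c_2/4,\qquad k:=\lfloor c_3\theta M\rfloor.$$
Fix a polynomial $w$ and a point $z\in X$. Let $A$ be the cell of $z$, and let $f$ be the SVM of this cell.

By (A), for every $x\in A$ the set $A\cap B(x,\theta s)$ contains a ball of radius $c_0\theta s/2$. Hence there is a deterministic family of balls of radius $c_0\theta s/4$, of cardinality bounded independently of $n$ and $z$, such that $A\cap B(x,\theta s)$ contains one of them whenever $x\in A\cap B(z,Rs)$. We work on the event that the conclusions of Lemmas 7 and 10 hold and that Lemma 8 iii) holds for all these balls. Its probability tends to one uniformly in $z$.

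*Step 1: a locally dominant coefficient.* Among the samples in $A$, let $x_i$ maximize $\alpha_ie^{-\varepsilon M|x_i-z|/s}$. Then
$$\alpha_l\le\alpha_ie^{\varepsilon M|x_l-x_i|/s}\qquad\text{for all }x_l\in A.\tag{6}$$
There is an isolated sample $x'\in A\cap B(z,s)$, and $|f(x')|\ge1$. Hence $\alpha_lG_{x_l}(x')\ge1/(2n)$ for some $x_l\in A$. In particular, $\alpha_i>0$.

We claim that $|x_i-z|\le Rs$. This is clear if $s=r$. If $s<r$, put $u:=|x_l-x'|/s$. The maximum that defines $x_i$ is then at least $e^{M(u^2-u-1)}/(2n)\ge e^{-2M}$. Since $\alpha_i\le e^{C_0M}$, the claim follows.

Let $I$ be the index set of the support vectors in $A\cap B(x_i,2s)$, and put $f^0:=\sum_{l\in I}\alpha_ly_lG_{x_l}$. By (6), $\|f^0\|\le2n\alpha_ie^{2\varepsilon M}$. If $s=r$, then $f^0=f$. Otherwise $\omega=1$, and on $B(x_i,s)$ we have
$$|f-f^0|\le2n\alpha_i\sup_{u\ge2}e^{\varepsilon Mu-M(u-1)^2}\le2n\alpha_ie^{-M/2}\le2n\alpha_i\theta^{k/2}.$$

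*Step 2: polynomials of low degree are almost annihilated.* The constants $C$ in this step do not depend on $\theta$ or $\varepsilon$. Let $pG_{x_i}:=\Pi_{x_i,k}f^0$ and $B:=B(x_i,\theta s)$. Step 1 and Lemma 5 i) give
$$\|f-pG_{x_i}\|_B\le E:=4n\alpha_ie^{2\varepsilon M}(C\theta/\omega)^{k/2}.$$
By Lemma 8, there are $2d_k$ samples $x_l\in A\cap B$ with $y_lf(x_l)\ge1$ and $y_lp(x_l)\le0$. At these samples, $|pG_{x_i}|\le E$.

On $B$ we have $1/G_{x_i}\le e^{\theta^2M}\le C^k$. Moreover $\theta s/(\delta k)\le2/c_3$, so Lemma 10 i) yields $\|p\|_B\le n^3C^kE$. For $1\le k'\le\min\{k,\theta^2M\}$, Lemma 5 ii) now gives
$$\|\Pi_{x_i,k'}f^0\|\le4n^4\alpha_ie^{2\varepsilon M}(C_3\theta/\omega)^{k/2}(2\omega)^{k'/2},$$
where $C_3\ge1$ does not depend on $\theta$ or $\varepsilon$.

We fix $\theta:=1/(eC_3)$, $c_4:=c_3\theta/8$ and $k':=\lceil3C_1\varepsilon M\rceil$, where $C_1$ is the constant of Lemma 10. Then $(C_3\theta/\omega)^{k/2}\le e^{-2c_4\ell}$. For $v\in\mathcal P_{k'}$, Lemma 5 ii) also gives $\|vG_{x_i}\|\le(C\omega)^{k'/2}\|v\|_{B(x_i,s)}$.

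Put $\beta_l:=\alpha_lG_{x_i}(x_l)>0$ for $l\in I$, so that $\beta_i=\alpha_i$. For all sufficiently small $\varepsilon$ we obtain
$$\Bigl|\sum_{l\in I}\beta_ly_lv(x_l)\Bigr|=\bigl|\langle\Pi_{x_i,k'}f^0,vG_{x_i}\rangle\bigr|\le\alpha_ie^{-c_4\ell}\|v\|_{B(x_i,s)},\qquad v\in\mathcal P_{k'}.\tag{7}$$
We fix such an $\varepsilon$ that also satisfies $C_1\varepsilon\log(2+4/\varepsilon)\le c_4/4$. This choice does not depend on $w$.

*Step 3: testing with squares.* Let $S:=\{l\in I:y_lw(x_l)>-1/2\}$, and suppose that $|S|\le(\varepsilon M)^d$. For $l\in I$, we apply Lemma 10 ii) on $B(x_l,4s)$. It yields a polynomial $p_l$ of degree at most $C_1\varepsilon M$ that equals $1$ at $x_l$, vanishes at the samples indexed by $S\setminus\{l\}$, and satisfies $\|p_l\|_{B(x_i,2s)}\le e^{c_4\ell/4}$.

For $l\in I\setminus S$ we use (7) with $v=wp_l^2$, which lies in $\mathcal P_{k'}$ for large $n$. All terms of the sum are nonpositive, and the $l$-th term is at most $-\beta_l/2$. Hence $\beta_l\le C_w\alpha_ie^{-c_4\ell/2}$, with a constant $C_w$ that depends on $w$. Using (7) again, now with $v=p_i$, we find
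$$\alpha_i\le\alpha_ie^{-3c_4\ell/4}+e^{c_4\ell/4}\sum_{l\in I\setminus S}\beta_l\le(1+2nC_w)\,e^{-c_4\ell/4}\,\alpha_i .$$
This is impossible for large $n$. Therefore $|S|>(\varepsilon M)^d$.

*Step 4: counting.* Let $Z$ be the total number of support vectors with $y_lw(x_l)>-1/2$. We have shown that w.h.p. more than $(\varepsilon M)^d$ of them lie in $B(z,(R+2)s)$. Integrating over $z\in X$ and using $(M/s)^d=n$ gives
$$\mathbb EZ\ge(1-o(1))\,3c_5n,\qquad\text{where }3c_5:=\bigl(\varepsilon/(R+2)\bigr)^d.$$
Since $c_5$ does not depend on $w$ and polynomials are dense in $L_1(P_X)$, we may choose $w$ with $P_X(wf^*<1/2)\le c_5$. Every sample counted by $Z$ satisfies $y_l=f^*(x_l)$ or $(wf^*)(x_l)<1/2$. The assertion follows. ∎

## Appendix A.

This appendix contains the two lemmas on polynomials. We use the Remez inequality of Brudnyi and Ganzburg (1973): if $B$ is a ball and $E\subset B$ satisfies $\operatorname{vol}E\ge\xi\operatorname{vol}B$, then $\|p\|_B\le(4d/\xi)^k\|p\|_E$ for all $p\in\mathcal P_k$.

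The first lemma holds for all subsets of the sample simultaneously, which allows us to apply it to sets of support vectors. Its proof uses Fekete points as a compression set in the sense of Littlestone and Warmuth (1986).

**Lemma 10.** *Under (S), the following statements hold w.h.p., with constants $C$ and $C_1$ that depend only on $b$ and $d$.*

*i) For every ball $B$ of radius $t\in[\delta,n]$, every $k\ge1$, every set $S$ of at least $2d_k$ samples in $B$, and every $p\in\mathcal P_k$,*
$$\|p\|_B\le n^3\bigl(C+Ct/(\delta k)\bigr)^{2dk}\max_S|p|.$$

*ii) Let $R\ge2$ and $\varepsilon>0$ be fixed. For every sample $x_i$ and every set $S$ of at most $(\varepsilon M)^d$ other samples in $B:=B(x_i,Rs)$, there is a polynomial $p$ with*
$$p(x_i)=1,\qquad p|_S=0,\qquad\deg p\le C_1\varepsilon M,\qquad\log\|p\|_B\le C_1\varepsilon\log(2+R/\varepsilon)\,M.$$

**Proof.** i) There is a family of $O(n)$ balls such that every ball in question that meets $X$ lies in a member of radius at most $6t$. It therefore suffices to treat the members $B$ of this family. Put
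$$\mu:=2bn\operatorname{vol}B,\qquad J:=d_k,\qquad\xi:=n^{-3/J}\Bigl(\frac J{e^2(\mu+J)}\Bigr)^2 .$$
Almost surely, any $J$ samples are unisolvent for $\mathcal P_k$. Call a pair $(S_0,S_1)$ of disjoint sets of $J$ samples in $B$ *bad* if some Lagrange polynomial $L$ of $S_0$ satisfies both $\|L\|_B>(4d/\xi)^k$ and $|L|\le1$ on $S_1$.

By the Remez inequality, the first condition forces $\{|L|\le1\}\cap B$ to have volume at most $\xi\operatorname{vol}B$. Since $L$ depends only on $S_0$, the expected number of bad pairs is at most
$$J\,\frac{\mu^J}{J!}\,\frac{(\xi\mu)^J}{J!}\le Je^{-2J}n^{-3}.$$
Summing over $k$ and $B$ shows that w.h.p. there is no bad pair.

Given $S$, let $S_0\subset S$ maximize the absolute value of the Vandermonde determinant. By Cramer's rule, its Lagrange polynomials are bounded by $1$ on $S$. They are therefore bounded by $(4d/\xi)^k$ on $B$, and so $\|p\|_B\le J(4d/\xi)^k\max_S|p|$. It remains to note that $k\le J\le(d+1)^k$ and $\mu/J\le C(t/(\delta k))^d$.

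ii) Suppose that $|S|\ge2(d+1)$, and let $k$ be maximal with $2d_k\le|S|$. By i), evaluation on $S$ is injective on $V:=\{p\in\mathcal P_k:p(x_i)=0\}$. Maximizing a determinant as above gives $d_k-1$ points of $S$ whose Lagrange basis $(L_l)$ in $V$ is bounded by $1$ on $S$. The polynomial $1-\sum_lL_l$ equals $1$ at $x_i$ and vanishes at these points. By i), it is bounded on $B$ by $n^4(C+CRM/k)^{2dk}$.

Since $d_{k+1}\le(d+1)d_k$, the selected points form at least the fraction $1/(4d+4)$ of $S$. We remove them and repeat until fewer than $2(d+1)$ points remain. This takes $O(\log M)$ rounds, and the degree in round $l$ is at most $C\varepsilon M\rho^l$ for some $\rho=\rho(d)<1$.

W.h.p. all samples are at least $n^{-3}$ apart. Each remaining point can therefore be removed by an affine factor that equals $1$ at $x_i$ and is bounded by $2Rsn^3$ on $B$.

Let $p$ be the product of all factors. Its degree is at most $C\varepsilon M$. The function $x\mapsto x\log(C+CRM/x)$ is increasing for $C\ge e$, so
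$$\log\|p\|_B\le C\varepsilon M\sum_{l\ge0}\rho^l\log\Bigl(C+\frac{CR}{\varepsilon\rho^l}\Bigr)+O(\log n\log M).$$
The last term is $o(M)$, which completes the proof. ∎

The second lemma is a variant of an estimate of Donnelly and Fefferman (1988, Sec. 5), and the proof follows their idea of averaging in one coordinate at a time.

**Lemma 11.** *For all $\epsilon,K>0$ there is a $C=C(\epsilon,K,d)$ with the following property. For $k\ge1$ and $p\in\mathcal P_k$, all $x\in[0,1]^d$ outside a set of volume at most $\epsilon$ satisfy*
$$|p(x')|+k^{-1}|\nabla p(x')|\le C|p(x)|\qquad\text{whenever }|x'-x|\le K/k.$$

**Proof.** First let $v\ne0$ be a real polynomial in one variable, of degree at most $2k$ and with roots $\zeta$. The function $v'/v=\sum_\zeta\operatorname{Re}(x-\zeta)^{-1}$ is $\pi$ times the Hilbert transform of a positive measure of mass at most $2k$, namely a sum of Poisson kernels and point masses. By the weak type $(1,1)$ inequality, $|v'/v|\le Ck/\epsilon$ outside a set of measure $\epsilon$.

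Next we remove intervals of length $\epsilon/(2k)$ around the points $\operatorname{Re}\zeta$, and apply Markov's inequality on the rest. This gives $\sum_\zeta|x-\zeta|^{-2}\le Ck^2/\epsilon^2$ outside a set of measure $2\epsilon$. Since $\log|1+u|\le\operatorname{Re}u+|u|^2/2$, outside both sets we have $|v(x+h)|\le C|v(x)|$ for all real $|h|\le K/k$.

By Fubini's theorem, every $v\in\mathcal P_{2k}$ and every coordinate $j$ therefore satisfy
$$|\partial_jv(x)|\le Ck|v(x)|,\qquad\sup_{|h|\le K/k}|v(x+he_j)|\le C|v(x)|\tag{8}$$
outside a subset of $[0,1]^d$ of volume $3\epsilon$. On lines where $v$ vanishes identically, these inequalities are trivial.

Put $v_0:=\sum_{|\nu|\le d+1}k^{-2|\nu|}(\partial^\nu p)^2$. For $j=1,\dots,d$, let $v_j(x)$ be the mean of $v_{j-1}(x+he_j)$ over $|h|\le K/k$. All $v_j$ are nonnegative elements of $\mathcal P_{2k}$. The first inequality in (8), applied to derivatives of $p$, gives $v_0\le Cp^2$. The second gives $v_j\le Cv_{j-1}$. Hence $v_d\le Cp^2$ outside a set of volume $C_d\,\epsilon$, where $C_d$ depends only on $d$.

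Now $v_d(x)$ is the mean of $v_0$ over $x+[-K/k,K/k]^d$. The assertion follows from the Sobolev embedding $W^{d+1,2}\subset C^1$ on this cube, after rescaling the cube and replacing $\epsilon$ by $\epsilon/C_d$. ∎
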